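\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Consistency and Asymptotic Normality for the Network HEAVY Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yuan, Li and Wang that the quasi-maximum likelihood estimator of the network HEAVY model is strongly consistent and asymptotically normal. One application of H\"older's inequality bounds the Hessian, path by path, in terms of a linear filter of the realized measures. One conditional variance yields both identification and a nonsingular information matrix. The only limit theorems quoted are the ergodic theorem, in its uniform form, and the martingale central limit theorem. The innovations need not be independent, and the realized measures need not have finite variance.
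\end{abstract}

\noindent\textit{Keywords and phrases:} Network structure; HEAVY model; Quasi-maximum likelihood; H\"older's inequality.

\noindent\textit{MOS subject classification:} 62M10, 62F12

\section{Introduction}

Risk management and portfolio choice both depend on volatility forecasts. The ARCH model of \cite{Engle82} and the GARCH model of \cite{Bollerslev86} build such forecasts from daily returns. \cite{SS10} brought in intraday data through the HEAVY model, in which a realized measure drives the conditional variance, and \cite{NSS12} gave a multivariate version. For many assets, a network keeps the number of parameters small. \cite{Zhu17} used one for autoregression, \cite{Zhou20} for GARCH, and \cite{PP24} for a high-dimensional threshold GARCH model.

\cite{YLW22} combined the two ideas in the network HEAVY (NHEAVY) model. Their Theorem 1 states that the quasi-maximum likelihood estimator (QMLE) is strongly consistent and asymptotically normal. Their proof has four lemmas. It follows the effect of the initial values through two derivatives, and it refers to \cite{Zhou20} for consistency and for a bound on the third derivative. The joint limit of the two equations is then taken from general quasi-likelihood theory.

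That argument belongs to a long line of work. \cite{LH94}, \cite{Lumsdaine96}, \cite{BHK03} and \cite{FZ04} treated the GARCH QMLE by bounding third derivatives. \cite{SM06} showed that a uniform ergodic theorem makes second derivatives sufficient. \cite{HK14} and \cite{FT19} allowed covariates in a single volatility equation, the latter without independent innovations.

The technical core of this theory is to show that two kinds of ratio have enough moments: true volatility over fitted volatility, and derivatives of fitted volatility over fitted volatility. They are usually estimated separately. For the first kind, \cite{BHK03} and \cite{RZ06} imposed a condition on the innovation law near zero. For the second, \citet[Section 5]{RZ06} applied H\"older's inequality to the sum over lags. \cite{FZ04} bounded both kinds lag by lag, using $x/(1+x)\le x^s$, and then combined the resulting moment estimates.

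The proof given here keeps the outline of \cite{SM06}, and its use of H\"older's inequality is closest to that of \cite{RZ06}. It is shorter than these routes in three ways. First, the separate moment estimates disappear. Every ratio is at most a constant times $H(b)/H(a)$, where $H\ge1$ is one power series with nonnegative random coefficients, and
\[
\{H(b)/H(a)\}^3\le H(b^3/a^2).
\]
The right side is linear in the data, so a finite mean is all that is needed. Secondly, identification and nonsingularity of the information matrix, usually two arguments, reduce to the same conditional variance. Thirdly, the two NHEAVY equations are one filter evaluated at two parameter values, so they are treated together and their joint limit is computed directly. No third derivative or auxiliary estimator appears, and the initial values are handled once. The savings rely on the single lag and the finite mean of the NHEAVY model; several of the papers above cover higher orders or infinite means.

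Section 2 sets out the model and its stationary solution, Section 3 states the theorem, and Section 4 concludes. The Appendix contains the complete proof.

\section{Network HEAVY model}

Fix the number $N$ of stocks. Let $r_{it}$ and $\RM_{it}$ be the return and the realized measure of stock $i$ on day $t$. The adjacency matrix $(a_{ij})$ has entries in $\{0,1\}$ and zero diagonal. It has at least one edge, since otherwise the network coefficients do not enter the model. Put $d_i=\sum_ja_{ij}$ and $w_{ij}=a_{ij}/d_i$, with $w_{ij}=0$ if $d_i=0$. Write $\mathbf W=(w_{ij})$ and $Z_{it}=\sum_jw_{ij}\RM_{jt}$. The NHEAVY-r and NHEAVY-RM equations are
\begin{align}
r_{it}^2&=\varepsilon_{it}h_{it},&
h_{it}&=\omega_0+\alpha_0\RM_{i,t-1}+\lambda_0Z_{i,t-1}+\beta_0h_{i,t-1},\label{eq:r}\\
\RM_{it}&=\epsilon_{it}\mu_{it},&
\mu_{it}&=\omega_{R0}+\alpha_{R0}\RM_{i,t-1}+\lambda_{R0}Z_{i,t-1}+\beta_{R0}\mu_{i,t-1}.\label{eq:RM}
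\end{align}
The true parameters $\phi_0=(\omega_0,\alpha_0,\lambda_0,\beta_0)^\top$ and $\phi_{R0}=(\omega_{R0},\alpha_{R0},\lambda_{R0},\beta_{R0})^\top$ lie in $U=(0,\infty)^3\times(0,1)$, and $\alpha_{R0}+\lambda_{R0}+\beta_{R0}<1$. The innovation vectors $(\boldsymbol\varepsilon_t,\boldsymbol\epsilon_t)$, $t\in\mathbb Z$, are nonnegative, strictly stationary, ergodic and adapted to a filtration $(\F_t)$, with
\[
\E(\varepsilon_{it}\mid\F_{t-1})=\E(\epsilon_{it}\mid\F_{t-1})=1 .
\]

The stationary solution can be written down. Equation \eqref{eq:RM} reads
\[
\boldsymbol\mu_t=\omega_{R0}\mathbf 1+\mathbf M_{t-1}\boldsymbol\mu_{t-1},\qquad
\mathbf M_t=(\alpha_{R0}\mathbf I+\lambda_{R0}\mathbf W)\diag(\boldsymbol\epsilon_t)+\beta_{R0}\mathbf I .
\]
By successive conditioning, $\E(\mathbf M_{t-1}\cdots\mathbf M_{t-k})=(\E\mathbf M_0)^k$, and the row sums of this matrix are at most $(\alpha_{R0}+\lambda_{R0}+\beta_{R0})^k$. Hence $\boldsymbol\mu_t=\omega_{R0}\sum_{k\ge0}\mathbf M_{t-1}\cdots\mathbf M_{t-k}\mathbf 1$ is a solution with finite mean. It is the only strictly stationary one, because the remainder $\mathbf M_{t-1}\cdots\mathbf M_{t-k}\boldsymbol\mu_{t-k}$ of any such solution tends to zero in probability. For $\phi=(\omega,\alpha,\lambda,\beta)^\top\in U$, define
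\begin{equation}
h_{it}(\phi)=\mu_{it}(\phi)=\sum_{k\ge0}\beta^k\,(\omega+\alpha\RM_{i,t-1-k}+\lambda Z_{i,t-1-k}).\label{eq:filter}
\end{equation}
Then the stationary solution has $h_{it}=h_{it}(\phi_0)$ and $\mu_{it}=\mu_{it}(\phi_{R0})$. All these variables are integrable, and $h_{it}(\phi)$ is $\F_{t-1}$-measurable. As fixed functions of the current and past innovations, they are jointly stationary and ergodic.

\section{Quasi-maximum likelihood estimation}

Suppose the stationary solution is observed for $t=1,\ldots,T$. Starting from $\widehat h_{i1}=T^{-1/2}\sum_{t\le\sqrt T}r_{it}^2$, compute
\[
\widehat h_{it}(\phi)=\omega+\alpha\RM_{i,t-1}+\lambda Z_{i,t-1}+\beta\widehat h_{i,t-1}(\phi),\qquad t\ge2 .
\]
Obtain $\widehat\mu_{it}(\phi_R)$ by the same recursion from $\widehat\mu_{i1}=T^{-1/2}\sum_{t\le\sqrt T}\RM_{it}$. The two criteria are
\begin{align*}
\widehat L^r(\phi)&=\frac1{NT}\sum_{t=2}^T\sum_{i=1}^N\Big\{\log\widehat h_{it}(\phi)+\frac{r_{it}^2}{\widehat h_{it}(\phi)}\Big\},\\
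\widehat L^{\RM}(\phi_R)&=\frac1{NT}\sum_{t=2}^T\sum_{i=1}^N\Big\{\log\widehat\mu_{it}(\phi_R)+\frac{\RM_{it}}{\widehat\mu_{it}(\phi_R)}\Big\}.
\end{align*}
Let $\widehat\phi$ and $\widehat\phi_R$ be measurable minimizers over $\Phi$ and $\Phi_R$, respectively. The QMLE of $\theta_0=(\phi_0^\top,\phi_{R0}^\top)^\top$ is $\widehat\theta=(\widehat\phi^\top,\widehat\phi_R^\top)^\top$.

\begin{assum}\label{as:1}
The sets $\Phi,\Phi_R\subset U$ are compact, and $\theta_0\in\Theta=\Phi\times\Phi_R$.
\end{assum}

\begin{assum}\label{as:2}
Given $\F_{t-1}$, the pairs $(\varepsilon_{it},\epsilon_{it})$, $i=1,\ldots,N$, are uncorrelated across $i$, and the conditional means of $\varepsilon_{it}^2$, $\epsilon_{it}^2$ and $\varepsilon_{it}\epsilon_{it}$ are finite constants $\kappa_2^r$, $\kappa_2^R$ and $\kappa_2^{r,R}$. Moreover, $\kappa_2^R>1$.
\end{assum}

Assumption \ref{as:2} holds, for example, when the pairs are i.i.d.\ across $i$ and $t$, with finite variances and nondegenerate $\epsilon_{it}$, and $(\F_t)$ is their natural filtration. Write
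\[
g_{it}^r=\frac1{h_{it}}\frac{\partial h_{it}(\phi_0)}{\partial\phi},\qquad
g_{it}^R=\frac1{\mu_{it}}\frac{\partial\mu_{it}(\phi_{R0})}{\partial\phi_R},\qquad
\Sigma^{p,q}=\frac1N\sum_{i=1}^N\E\{g_{it}^p(g_{it}^q)^\top\}
\]
for $p,q\in\{r,R\}$, and abbreviate $\Sigma^r=\Sigma^{r,r}$ and $\Sigma^R=\Sigma^{R,R}$.

\begin{thm}[\citealp{YLW22}]\label{thm}
Under Assumptions \ref{as:1} and \ref{as:2}, $\widehat\theta\to\theta_0$ almost surely as $T\to\infty$. If $\theta_0$ is also interior to $\Theta$, then
\[
\sqrt{NT}\,(\widehat\theta-\theta_0)\stackrel{d}{\longrightarrow}N\big(0,\ \mathcal I^{-1}\mathcal J\mathcal I^{-1}\big),
\]
where $\mathcal I$ is positive definite and
\[
\mathcal I=\begin{pmatrix}\Sigma^r&0\\0&\Sigma^R\end{pmatrix},\qquad
\mathcal J=\begin{pmatrix}(\kappa_2^r-1)\Sigma^r&(\kappa_2^{r,R}-1)\Sigma^{r,R}\\(\kappa_2^{r,R}-1)\Sigma^{R,r}&(\kappa_2^R-1)\Sigma^R\end{pmatrix}.
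\]
\end{thm}

\begin{remark}
The estimator and the conclusion are those of \cite{YLW22}, and the conditions on the innovations are taken from their Section 2, with independence relaxed. Three misprints there are corrected: $\RM_{it}^2=\epsilon_{it}\mu_{it}$ should be $\RM_{it}=\epsilon_{it}\mu_{it}$; the zero cross moment of $\varepsilon_{it}$ and $\epsilon_{jt}$, $i\ne j$, should be a zero covariance; and $u_{it}(\phi_{R0})$ in the covariance matrices should be $\mu_{it}(\phi_{R0})$.

Two of their hypotheses are dropped. One is the further restriction on $\alpha+\lambda\kappa_{(N)}+\beta$ in their Assumption 1. The other is that the additive errors $r_{it}^2-h_{it}$ and $\RM_{it}-\mu_{it}$ are i.i.d.\ with finite variance. Read literally, the latter conflicts with their conditional moments, since $\RM_{it}-\mu_{it}$ has the varying conditional variance $(\kappa_2^R-1)\mu_{it}^2$.
\end{remark}

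\begin{remark}
Assumption \ref{as:2} is used only in \eqref{eq:var} and in Step 4 of the proof. Suppose merely that the conditional variances of the innovations are bounded and that $\cov(\boldsymbol\epsilon_t\mid\F_{t-1})$ is almost surely positive definite. The same proof then gives Theorem \ref{thm} with $\mathcal J=\E(s_ts_t^\top)$, where $s_t$ is defined in \eqref{eq:s}. This covers innovations that are correlated across stocks. It also covers i.i.d.\ additive errors, taken in place of constant conditional moments, because $h_{it}$ and $\mu_{it}$ are bounded away from zero.
\end{remark}

\section{Conclusion}

The limit theory of the NHEAVY estimator rests on two elementary facts about the model. Its filter is a power series in $\beta$ with positive coefficients, so H\"older's inequality dominates the Hessian. Its regressors satisfy no linear relation, so the parameter is identified and the information matrix is invertible.

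Like the original theorem, the result concerns the one-step estimator on a fixed network. It would be useful to know whether equally short arguments exist for the targeting estimator and for networks that grow with $T$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

We quote two general results.

\medskip
\noindent\textit{Uniform ergodic theorem} (\citealp{Rao62}; \citealp[Theorem 2.7]{SM06}). Let $(f_t)$ be a stationary ergodic sequence of random continuous maps from a compact set $V\subset\mathbb R^d$ to $\mathbb R^m$, with $\E\sup_V|f_t|<\infty$. Then $\E f_1$ is continuous, and almost surely $T^{-1}\sum_{t\le T}f_t\to\E f_1$ uniformly on $V$.

\medskip
\noindent\textit{Martingale central limit theorem} (\citealp{Billingsley61}, with the Cram\'er--Wold device). If $(s_t)$ is a stationary ergodic sequence of square-integrable martingale difference vectors, then $T^{-1/2}\sum_{t\le T}s_t\stackrel{d}{\longrightarrow}N(0,\E s_1s_1^\top)$.

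\medskip
Until the last step we work with the NHEAVY-r equation. Set
\[
y_{it}=r_{it}^2,\qquad
\ell_{it}(\phi)=\log h_{it}(\phi)+\frac{y_{it}}{h_{it}(\phi)},\qquad
L=\frac1{NT}\sum_{t=2}^T\sum_{i=1}^N\ell_{it},
\]
and let $\widehat\ell_{it}$ and $\widehat L=\widehat L^r$ be the versions with $\widehat h_{it}$ in place of $h_{it}$. By \eqref{eq:filter}, the same text applies to the NHEAVY-RM equation once $(r^2,\varepsilon,h,\phi_0,\Phi)$ is replaced by $(\RM,\epsilon,\mu,\phi_{R0},\Phi_R)$. The symbol $\nabla$ denotes differentiation in $\phi$, and $C$ is a nonrandom constant that may change from line to line.

For $0<x<1$, put
\[
H_{it}(x)=\sum_{k\ge0}x^k\,(1+\RM_{i,t-1-k}+Z_{i,t-1-k}).
\]
This variable is at least $1$, increasing in $x$, $\F_{t-1}$-measurable and integrable. In particular, the power series \eqref{eq:filter} almost surely converges for all $\beta<1$ and may be differentiated term by term. Let $V\subset U$ be compact, with $0<a\le\beta<b<1$ on $V$. There $\omega,\alpha,\lambda$ are bounded above and away from zero, and $(1+k)^2\beta^{k-2}\le Cb^k$. Comparing terms gives
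\begin{equation}
H_{it}(a)\le Ch_{it}(\phi),\qquad
h_{it}(\phi)+|\nabla h_{it}(\phi)|+|\nabla^2h_{it}(\phi)|\le CH_{it}(b),\qquad\phi\in V.\label{eq:env}
\end{equation}

\begin{lemma}\label{lem:1}
There are a closed ball $V\subset U$ centred at $\phi_0$ and a number $c\in(0,1)$ such that
\[
\sup_V|\nabla^2\ell_{it}|\le C(1+\varepsilon_{it})H_{it}(c),\qquad|g_{it}^r|^2\le CH_{it}(c).
\]
Both bounds are integrable, and $N^{-1}\sum_i\E\nabla^2\ell_{it}(\phi_0)=\Sigma^r$.
\end{lemma}

\begin{proof}
Since $\beta_0^3<\beta_0^2$, we can choose $0<a<\beta_0<b<1$ with $c=b^3/a^2<1$. Take $V$ small enough that $a\le\beta<b$ on it, and let $Q=H_{it}(b)/H_{it}(a)\ge1$. As $b^k=(a^k)^{2/3}(c^k)^{1/3}$, H\"older's inequality gives $H_{it}(b)^3\le H_{it}(a)^2H_{it}(c)$. Therefore
\[
Q^3\le H_{it}(c)/H_{it}(a)\le H_{it}(c).
\]
Write $h$ for $h_{it}(\phi)$ and $\rho=h_{it}(\phi_0)/h$. By \eqref{eq:env}, each of $\rho$, $|\nabla h|/h$ and $|\nabla^2h|/h$ is at most $CQ$ on $V$. Both bounds now follow, the first because
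\[
\nabla^2\ell_{it}=(1-\varepsilon_{it}\rho)\frac{\nabla^2h}{h}+(2\varepsilon_{it}\rho-1)\frac{\nabla h}{h}\frac{\nabla h^\top}{h}
\]
has at most three such factors in each term. The remaining claims follow by conditioning on $\F_{t-1}$, since $\E(\varepsilon_{it}\mid\F_{t-1})=1$ and $\rho=1$ at $\phi_0$.
\end{proof}

\begin{lemma}\label{lem:2}
If $h_{it}(\phi)=h_{it}$ almost surely for every $i$, then $\phi=\phi_0$. Moreover, $\Sigma^r$ is positive definite.
\end{lemma}

\begin{proof}
Fix $i$ with $d_i\ge1$, and let $\xi_{it}=(1,\RM_{it},Z_{it},h_{it})^\top$. The recursion for \eqref{eq:filter} gives
\begin{align*}
h_{i,t+1}(\phi)-h_{i,t+1}&=(\phi-\phi_0)^\top\xi_{it}+\beta\{h_{it}(\phi)-h_{it}\},\\
v^\top\nabla h_{i,t+1}(\phi_0)&=v^\top\xi_{it}+\beta_0\,v^\top\nabla h_{it}(\phi_0).
\end{align*}
If $v^\top\Sigma^rv=0$, then $v^\top\nabla h_{it}(\phi_0)=0$ almost surely. So, by stationarity, both claims reduce to showing that $v^\top\xi_{it}=0$ almost surely forces $v=0$. Since $w_{ii}=0$,
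\begin{equation}
\var(v^\top\xi_{it}\mid\F_{t-1})=(\kappa_2^R-1)\Big(v_2^2\mu_{it}^2+v_3^2\sum_jw_{ij}^2\mu_{jt}^2\Big),\label{eq:var}
\end{equation}
which is positive unless $v_2=v_3=0$. Thus $v^\top\xi_{it}=0$ gives $v_2=v_3=0$ and $v_1+v_4h_{it}=0$. But $h_{it}=\phi_0^\top\xi_{i,t-1}$ is not constant, again by \eqref{eq:var}, because $\alpha_0>0$. Hence $v_1=v_4=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Fix $b\in(\max_\Phi\beta,1)$, so that \eqref{eq:env} applies on $\Phi$.

\medskip
\noindent\textit{Step 1: initial values.} Subtracting the two recursions gives
\[
\Delta_{it}(\phi):=\widehat h_{it}(\phi)-h_{it}(\phi)=\beta^{t-1}\{\widehat h_{i1}-h_{i1}(\phi)\}.
\]
By the ergodic theorem, $\widehat h_{i1}$ is almost surely bounded in $T$. Hence $|\Delta_{it}|+|\nabla\Delta_{it}|\le Kb^t$ on $\Phi$, where $K$ is a finite random variable not depending on $i$, $t$ or $T$. For $t\ge2$, both filters take values in $[\min_\Phi\omega,\infty)$. On that interval the first two derivatives of $x\mapsto\log x+y_{it}/x$ are bounded by $C(1+y_{it})$. The chain rule, the mean value theorem and \eqref{eq:env} therefore give, on $\Phi$,
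\[
|\widehat\ell_{it}-\ell_{it}|+|\nabla\widehat\ell_{it}-\nabla\ell_{it}|\le CK\cdot b^{t/2}(1+y_{it})\cdot b^{t/2}H_{it}(b).
\]
Each of the last two factors has summable expectations in $t$, so the right side is almost surely summable. Consequently,
\begin{equation}
\sup_\Phi\big(|\widehat L-L|+|\nabla\widehat L-\nabla L|\big)=O(1/T)\quad\text{a.s.}\label{eq:init}
\end{equation}

\medskip
\noindent\textit{Step 2: consistency.} On $\Phi$ we have $|\ell_{it}|\le C\{y_{it}+H_{it}(b)\}$, which is integrable. By the uniform ergodic theorem and \eqref{eq:init}, $\widehat L$ almost surely converges uniformly to the continuous function $\mathcal L=N^{-1}\sum_i\E\ell_{it}$. With $\rho_{it}=h_{it}/h_{it}(\phi)$, conditioning on $\F_{t-1}$ gives
\[
\mathcal L(\phi)-\mathcal L(\phi_0)=\frac1N\sum_{i=1}^N\E(\rho_{it}-1-\log\rho_{it})\ge0 .
\]
Equality requires $\rho_{it}=1$ almost surely for every $i$, and hence $\phi=\phi_0$ by Lemma \ref{lem:2}. Every limit point of $\widehat\phi$ minimizes $\mathcal L$ and $\Phi$ is compact, so $\widehat\phi\to\phi_0$ almost surely.

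\medskip
\noindent\textit{Step 3: linearization.} Let $\phi_0$ be interior, and shrink the ball $V$ of Lemma \ref{lem:1} so that $V\subset\Phi$. Almost surely, for large $T$, $\widehat\phi$ lies in the interior of $V$ and $\nabla\widehat L(\widehat\phi)=0$. Then \eqref{eq:init} gives
\[
O(1/T)=\nabla L(\widehat\phi)=\nabla L(\phi_0)+\Sigma_T^r(\widehat\phi-\phi_0),\qquad
\Sigma_T^r=\int_0^1\nabla^2L\big(\phi_0+u(\widehat\phi-\phi_0)\big)\,du .
\]
By Lemma \ref{lem:1}, the uniform ergodic theorem and Step 2, $\Sigma_T^r\to\Sigma^r$ almost surely. Since $\nabla\ell_{it}(\phi_0)=-(\varepsilon_{it}-1)g_{it}^r$, we obtain
\begin{equation}
\Sigma_T^r\,\sqrt{NT}\,(\widehat\phi-\phi_0)=\frac1{\sqrt{NT}}\sum_{t=2}^T\sum_{i=1}^N(\varepsilon_{it}-1)g_{it}^r+o(1)\quad\text{a.s.}\label{eq:lin}
\end{equation}

\medskip
\noindent\textit{Step 4: the joint limit.} Steps 1--3 hold for both equations, so $\widehat\theta\to\theta_0$ almost surely. For interior $\theta_0$, stacking the two copies of \eqref{eq:lin} gives
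\begin{equation}
\mathcal I_T\sqrt{NT}\,(\widehat\theta-\theta_0)=\frac1{\sqrt T}\sum_{t=2}^Ts_t+o(1),\qquad
s_t=\frac1{\sqrt N}\sum_{i=1}^N\begin{pmatrix}(\varepsilon_{it}-1)g_{it}^r\\(\epsilon_{it}-1)g_{it}^R\end{pmatrix}.\label{eq:s}
\end{equation}
Here $\mathcal I_T=\diag(\Sigma_T^r,\Sigma_T^R)\to\mathcal I$ almost surely, and $\mathcal I$ is positive definite by Lemma \ref{lem:2}. The vectors $g_{it}^r$ and $g_{it}^R$ are $\F_{t-1}$-measurable, and they are square integrable by Lemma \ref{lem:1}. By Assumption \ref{as:2}, $(s_t)$ is therefore a stationary ergodic square-integrable martingale difference sequence with $\E(s_ts_t^\top)=\mathcal J$. The martingale central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\end{document}
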